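# Photo-Finish Sampling and How Often the Probability Jaccard Index Can Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability Jaccard index $J_{\mathcal P}$ is a Pareto optimal collision probability: a sampler that exceeds it on one pair of distributions must fall below it on another. We determine how few pairs need to be given up. On three elements, the supremum of the fraction of pairs on which one sampler beats $J_{\mathcal P}$ is $12\log(4/3)-47/18\approx0.841$. On four or more elements it is 1, and is not attained. We give an explicit linear-time sampler that, with suitable parameters, beats $J_{\mathcal P}$ on any compact set of positive pairs with distinct likelihood ratios. We also show that on four or more elements, $\mathcal P$-MinHash does not maximize the average collision probability for any distribution of pairs that has a density.

## I. Introduction

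MinHash [1] samples from a set in such a way that similar sets tend to return the same element. The same task makes sense for the simplex $\Delta_n$ of probability distributions on $n$ elements. A *sampler* is a jointly measurable function $G(x)$ of a distribution $x$ and a shared random seed, with $\Pr[G(x)=i]=x_i$. Its collision probability is
$$C_G(x,y)=\Pr[G(x)=G(y)].$$

Moulton and Jiang [2] studied $\mathcal P$-MinHash, the sampler $H(x)=\arg\min_i e_i/x_i$, where the $e_i$ are independent standard exponentials. Its collision probability is
$$J_{\mathcal P}(x,y)=\sum_{i:\,x_i,y_i>0}\frac{1}{\sum_j\max(x_j/x_i,\;y_j/y_i)}.$$
They proved that $J_{\mathcal P}$ is Pareto optimal: if $C_G\ge J_{\mathcal P}$ on all pairs, then $C_G=J_{\mathcal P}$ on all pairs [2, Theorem IV.4]. They also described tree-shaped samplers that favor some collisions over others.

The same sampler is known as the Gumbel or Poisson coupling [3], [4], [5]. It is at least as good as weighted MinHash on every pair [2], [3], [5], and it meets the worst-case bound of Bavarian et al. [6]. The proof of that bound shows that MinHash is the best sampler on average for independent random sets.

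Improvements are known for restricted inputs. Rivest's scheme, described in [6], beats MinHash on equal-size sets that cover the universe and share one element. The work closest to ours is that of Lorberbom et al. [7], who train a sampler on a given distribution of pairs. In their experiment on collision probability, it improves on the Gumbel coupling when the pairs are concentrated, and returns to about Gumbel's performance when they are widely spread.

These results do not say how large the sacrifice required by Pareto optimality has to be. *On what fraction of all pairs can a single sampler beat $J_{\mathcal P}$?* For $x,y$ independent and uniform on $\Delta_n$, define
$$\theta_n=\sup_G\ \Pr_{x,y}\big[C_G(x,y)>J_{\mathcal P}(x,y)\big].$$
Our main contribution is its value for every $n\ge2$:
$$\theta_2=0,\qquad \theta_3=12\log\tfrac43-\tfrac{47}{18},\qquad \theta_n=1\quad(n\ge4).$$
Logarithms are natural. The first value is immediate, because on two elements $J_{\mathcal P}$ equals the upper bound $\sum_i\min(x_i,y_i)$.

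For $n\ge4$ the uniform measure plays no special role. Write $\ell_i=\log(y_i/x_i)$, and call a pair *generic* if all its coordinates are positive and the $\ell_i$ are distinct. We will show the following.

1. All pairs in a compact set of generic pairs can be improved at once. In particular, $\mathcal P$-MinHash is strictly dominated on every finite collection whose pairs are generic.
2. For uniform pairs in high dimension, a gain independent of $n$ is possible on all but an exponentially small fraction of pairs.
3. Under every probability distribution on generic pairs, some sampler has a higher average collision probability than $\mathcal P$-MinHash.

The first and third statements are false for $n=3$. The gains we prove are very small, so these results describe the reach of the optimality theorem and do not offer a practical replacement for $\mathcal P$-MinHash.

## II. Photo-Finish MinHash and its Match Probability

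All our samplers run $H$ and occasionally overrule it. Add to the seed an independent uniform variable $U\in[0,1]$. A *move* for $x$ consists of a source $j$, a target $i\ne j$, a mass $m>0$, and a *window* $W$, which is a set of values of $e$ on which $H(x)=j$.

To carry out a move, choose an interval in $[0,1]$ of length $m/\Pr[W]$, and output $i$ on the event
$$F=\{e\in W\text{ and }U\text{ lies in the interval}\}.$$
Then $\Pr[F]=m$, and the law of $e$ given $F$ is its law given $W$. A finite list of moves is *feasible* if the intervals can be chosen to make these events disjoint. It is *balanced* if each element receives as much mass as it gives away. For a move from $j$ to $i$, put $\chi(r)=\mathbf 1[r=i]-\mathbf 1[r=j]$.

**Lemma II.1.** *Suppose $G$ is obtained from $H$ by carrying out a feasible, balanced list of moves for each input, chosen measurably. Then $G$ is a sampler, and*
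$$C_G(x,y)-J_{\mathcal P}(x,y)=\sum_{\text{moves of }x}m\,\mathbb E[\chi(G(y))\mid F]+\sum_{\text{moves of }y}m\,\mathbb E[\chi(H(x))\mid F].$$

*Proof.* Balance preserves the marginals. The first sum is the expectation of $\mathbf 1[G(x)=G(y)]-\mathbf 1[H(x)=G(y)]$. The second is the expectation of $\mathbf 1[H(x)=G(y)]-\mathbf 1[H(x)=H(y)]$. ∎

Now fix $n\ge4$, $R\ge2$ and $0<\delta\le1$, and set
$$t_0=\frac1{2R^3},\qquad \kappa=\frac{\delta^3}{(2R)^{18}},\qquad(\lambda_2,\lambda_3,\lambda_4)=(1,-2,3).$$
Call $i$ *moderate* in $x$ if $1/R\le nx_i\le R$. Think of $T_i=e_i/x_i$ as finishing times in a race. For a set $A$ of two, three or four moderate elements and $j\in A$, define the window $W_{A,j}(x)$ by
$$\begin{aligned}
&T_j<t_0,\\
&T_j<T_i<(1+\delta)T_j&&\text{for } i\in A\setminus\{j\},\\
&e_r>\max(1/n,\;t_0x_r)&&\text{for } r\notin A.
\end{aligned}$$
This is a photo finish among $A$, won by $j$. On this window,
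$$e_i<\frac1{nR^2}\ \text{ for }i\in A,\qquad\text{and so}\qquad A=\{i:e_i\le1/n\}.\tag{1}$$

The moves are as follows. Take each four-element set $B$ of moderate elements, each $A\subseteq B$ with $|A|\ge2$, and each ordered pair of distinct $j,i\in A$. In the window $W_{A,j}(x)$, move mass
$$\frac{\kappa}{2\binom n4}\Big[\lambda_{|A|}\log\frac{x_i}{x_j}\Big]_+\tag{2}$$
from $j$ to $i$, omitting moves of mass zero. Thus two-way and four-way photo finishes are tilted toward heavier elements, and three-way ones toward lighter elements.

> **Algorithm 1: Photo-finish MinHash.**
> **Input:** distribution $x$, seed $(e,U)$. **Output:** a sample from $x$.
>
> 1. Let $j=H(x)$, $A=\{i:e_i\le1/n\}$ and $k=|A|$. Let $I$ be the set of moderate elements.
> 2. Unless $2\le k\le4$, $j\in A\subseteq I$ and $e\in W_{A,j}(x)$, return $j$.
> 3. For $i\in A\setminus\{j\}$, let $p_i$ be (2) multiplied by $\binom{|I|-k}{4-k}\big/\Pr[W_{A,j}(x)]$.
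> 4. Using $U$, return $i$ with probability $p_i$, and otherwise return $j$.

**Lemma II.2.** *These moves are feasible and balanced.*

*Proof.* By (1), a seed in $W_{A,j}(x)$ determines $A$, and it determines $j=H(x)$. So the windows of $x$ are disjoint, and it suffices to check that each has room for its moves. With $k=|A|$, the probability of $W_{A,j}(x)$ is
$$\exp\Big(-\sum_{r\notin A}\max(1/n,t_0x_r)\Big)\int_0^{t_0}x_j\exp(-x_jt)\prod_{i\in A\setminus\{j\}}\big[\exp(-x_it)-\exp(-(1+\delta)x_it)\big]\,dt.$$
Each bracket is at least $\delta x_it\exp(-2x_it)$. Since $t_0\le1/16$,
$$\Pr[W_{A,j}(x)]\ge\exp(-1-3t_0)\,\frac{\delta^{k-1}t_0^k}{k}\prod_{i\in A}x_i\ \ge\ \frac{\delta^3}{16\,(2nR^4)^k}.$$
The fraction of four-element sets that contain $A$ is $\binom4k/\binom nk\le(4/n)^k$. There are at most three targets, $|\lambda_k|\le3$, and $|\log(x_i/x_j)|\le2\log R$. So the moves in this window have total mass at most $9\kappa(4/n)^k\log R$. The ratio of this mass to the window's probability is at most
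$$144\,\kappa\,\delta^{-3}(8R^4)^4\log R=\frac{9\log R}{4R^2}<1.$$

For balance, fix $B$ and distinct $i,j\in B$. One two-element subset, two three-element subsets and $B$ itself contain both. The net flow from $j$ to $i$ is therefore a multiple of $\lambda_2+2\lambda_3+\lambda_4=0$. ∎

The integrand above is a sum of at most eight exponentials, so Algorithm 1 takes $O(n)$ real operations.

Given $x$ and $y$, call a four-element set $B$ *clean* if its elements are moderate in both, and their values $\ell_i$ are pairwise at least $2\delta$ apart. Write a clean set as $\{a,b,c,d\}$ with $\ell_a>\ell_b>\ell_c>\ell_d$, and define $\operatorname{gap}(B)=\ell_b-\ell_c$. Let $\tau(x,y)$ be the fraction of four-element sets that are not clean, and put
$$M(x,y)=\binom n4^{-1}\sum_{B\text{ clean}}\operatorname{gap}(B),\qquad h(x)=\sum_{i:\,nx_i>R}x_i.$$

**Theorem II.3.** *For all $x,y\in\Delta_n$, Algorithm 1 satisfies*
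$$\big|C_G(x,y)-J_{\mathcal P}(x,y)-\kappa M(x,y)\big|\le48\,\kappa\,\big(2\tau(x,y)+h(x)+h(y)\big)\log R.$$
*In particular, if every four-element set is clean, then $C_G(x,y)=J_{\mathcal P}(x,y)+\kappa M(x,y)$.*

*Proof.* We group the terms of Lemma II.1 by $B$. A set $B$ contains six pairs, and $|\lambda_2|+2|\lambda_3|+|\lambda_4|=8$. So the moves of one input attached to $B$ have total mass at most
$$48\,\kappa\log R\Big/\binom n4.\tag{3}$$
The sets that are not clean therefore contribute at most $96\kappa\tau\log R$ in absolute value.

Let $B$ be clean, and consider one of its moves for $x$, with window $W_{A,j}(x)$. Let $p(A)$ be the element of $A$ with the largest $\ell$. The finishing times for $y$ are $T_i'=T_i\exp(-\ell_i)$. On the window, every other $i\in A$ satisfies
$$\frac{T_i'}{T'_{p(A)}}>\frac{\exp(2\delta)}{1+\delta}\ge1+\delta.$$
So $y$ has no photo finish among $A$. By (1), the seed cannot lie in a window of $y$ with any other set. Hence $G(y)=H(y)$, and this element is either $p(A)$ or lies outside $A$.

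By (1) we also have $T'_{p(A)}<1/R$. An element $r\notin A$ can therefore win for $y$ only if $e_r<y_r/R$. This is impossible on the window when $ny_r\le R$. Otherwise it has conditional probability at most $y_r/R$, because on the window $e_r$ is an exponential conditioned to exceed a constant. So the move's term in Lemma II.1 is within $m\,h(y)$ of $m\,\chi(p(A))$.

Put $v_i=\log x_i$. By (2), the sum of $m\,\chi(p(A))$ over the moves of $x$ attached to $B$ is
$$\frac{\kappa}{2\binom n4}\sum_{A\subseteq B,\ |A|\ge2}\lambda_{|A|}\sum_{j\in A}(v_{p(A)}-v_j).$$
Collecting the subsets of sizes two, three and four, the double sum equals
$$(3v_a+v_b-v_c-3v_d)-2(6v_a-3v_c-3v_d)+3(3v_a-v_b-v_c-v_d)=2\log\frac{x_c}{x_b}.\tag{4}$$

The same argument applies to the moves of $y$, with error $m\,h(x)$. The order of $a,b,c,d$ is reversed, so (4) becomes $2\log(y_b/y_c)$. Together the two inputs contribute $\kappa(\ell_b-\ell_c)/\binom n4$. Sum over the clean sets, and use (3) to bound the errors. ∎

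## III. Intuition about the Correction

When $x$ has a photo finish among $A$, a generic partner $y$ does not. Within $A$, it prefers the element with the largest likelihood ratio. A move is thus a bet by $x$ on which element that is.

Since $x$ knows nothing about $y$, its bets may lose. The weights $1,-2,3$ arrange for them to pay a multiple of $\log(x_c/x_b)$, while the bets of $y$ pay the same multiple of $\log(y_b/y_c)$. Either payoff can be negative, but their sum is $\ell_b-\ell_c>0$. Identity (4) is an instance of recovering ranks from the winners of subsets by inclusion–exclusion, as in Block and Marschak [8].

Every sampler collides with a point mass at $a$ with probability exactly $x_a$, so $x$ cannot bet on first place alone. Likewise $y$ cannot bet on last place alone. The construction uses two elements that are neither first nor last, and so it needs four.

There is no conflict with Pareto optimality. The proof in [2] finds the sacrificed pair by constructing a distribution proportional to $x$ on one block of elements and to $y$ on another. The resulting pairs have tied ratios. Such inputs can see the same photo finish and resolve it differently.

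## IV. Beating $J_{\mathcal P}$ on Most Pairs

**Theorem IV.1.** *Let $n\ge4$. For every compact set $K$ of generic pairs, there are $R,\delta$ such that Algorithm 1 has $C_G\ge J_{\mathcal P}+2\kappa\delta$ throughout $K$.*

*Consequently, for every distribution on generic pairs and every $\varepsilon>0$, one sampler beats $J_{\mathcal P}$ with probability at least $1-\varepsilon$. In particular, $\theta_n=1$.*

*Proof.* On $K$, all coordinates and all differences $|\ell_i-\ell_j|$ with $i\ne j$ are bounded away from zero. Choose $R,\delta$ so that every four-element set is clean on $K$. Then $M\ge2\delta$, and Theorem II.3 applies. The generic pairs form an increasing union of compact sets, which gives the second claim. Almost every uniform pair is generic. ∎

The exceptional fraction cannot be reduced to zero.

**Theorem IV.2.** *If $C_G\ge J_{\mathcal P}$ for almost every pair, then $C_G=J_{\mathcal P}$ for almost every pair.*

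*Proof.* Write $d_G=1-C_G$ and $d=1-J_{\mathcal P}$. Both satisfy the triangle inequality, and $d(x,y)\le\|x-y\|_1$ by [2, Theorem IV.5]. Let $D$ be the set of $x$ for which $d_G(x,y)\le d(x,y)$ for almost every $y$. By Fubini's theorem $D$ has full measure, so it is dense. For $x,x'\in D$, let $y\to x'$ through points at which both inequalities hold. Then
$$d_G(x,x')\le d(x,y)+d(x',y)\longrightarrow d(x,x').$$

For each $x\in\Delta_n$, measurably choose points $x^k$ from a countable dense subset of $D$ with $\|x^k-x\|_1\le2^{-k}$. By Borel–Cantelli, $G(x^k)$ is almost surely eventually constant. So $\tilde G(x)=\liminf_kG(x^k)$ is a sampler. It agrees almost surely with $G(x)$ for each $x\in D$, and $C_{\tilde G}\ge J_{\mathcal P}$ on all pairs. Pareto optimality gives $C_{\tilde G}=J_{\mathcal P}$, and hence $C_G=J_{\mathcal P}$ on $D\times D$. ∎

In high dimension, some coordinates will be tiny and some ratios nearly tied. Theorem II.3 tolerates a small fraction of these, so the parameters need not depend on $n$.

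**Theorem IV.3.** *Let $X,Y$ be positive random variables such that $Y/X$ has no atoms, and $(1+X)|\log X|$ and $(1+Y)|\log Y|$ are integrable. Take independent copies $(X_i,Y_i)$ of $(X,Y)$, and let $x_i\propto X_i$ and $y_i\propto Y_i$.*

*There are $R,\delta,\gamma>0$, independent of $n$, for which Algorithm 1 has $C_G(x,y)\ge J_{\mathcal P}(x,y)+\gamma$ with probability tending to 1. If $X$ and $Y$ have a finite exponential moment, the failure probability is exponentially small in $n$.*

Independent standard exponentials $X,Y$ give uniform pairs. The theorem also covers strongly correlated $X$ and $Y$, as arise with near duplicates.

*Proof.* Rescale so that $\mathbb EX=\mathbb EY=1$. Call four indices *safe* if all their $X_i,Y_i$ lie in $[2/R,R/2]$ and their values $\log(Y_i/X_i)$ are pairwise at least $2\delta$ apart. Let $\Gamma$ be the middle gap of these values for the indices $1,2,3,4$, and put
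$$g=\mathbb E[\Gamma;\text{ safe}],\qquad q=\Pr[\text{not safe}],\qquad \eta=2\,\mathbb E[X;X>R/2]+2\,\mathbb E[Y;Y>R/2].$$
Let $\delta\to0$ and then $R\to\infty$. Since $Y/X$ has no atoms, $g\to\mathbb E\Gamma>0$. The absence of atoms and the moment assumptions also give $(2q+\eta)\log R\to0$. So we can fix $R,\delta$ with
$$2\gamma:=\kappa\big(g-48(2q+\eta)\log R\big)>0.$$

Suppose the sample means of the $X_i$ and $Y_i$ lie in $[1/2,2]$. Then safe sets are clean, and $h(x)\le\frac2n\sum_iX_i\mathbf 1[X_i>R/2]$, with the same bound for $y$.

The empirical versions of $g$ and $q$ are averages of bounded functions over all four-element sets. By Hoeffding's inequality for U-statistics [9], each deviates from its mean by any fixed amount with exponentially small probability. The other quantities are ordinary sample means. They converge by the law of large numbers, with exponential tails under the additional assumption. Theorem II.3 now gives a gain of at least $\gamma$ with the stated probability. ∎

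## V. Optimality on Average

A sampler could win on most pairs and still lose on average. To treat averages with no assumption on the tails of the distribution, we use moves in more general windows.

Let $x$ be positive. A positive vector $s$ is a *site* for $x$ and $\{i,j\}$ if
$$s_i/x_i=s_j/x_j\le s_r/x_r\quad\text{for all }r.$$
In particular, $x$ itself is always a site. Write $H_s(y)=\arg\min_rs_r/y_r$.

A *swap* from $j$ to $i$ at $s$, with weight $w\in[0,1]$, moves mass from $j$ to $i$ near $s$ and returns it near $x$. We define its *value* at $y$ to be
$$w\,\big[\chi(H_s(y))-\chi(H_x(y))\big].$$

**Lemma V.1.** *Measurably assign at most two swaps to each positive $x$, and let $V(x,y)$ be their total value at $y$. There are samplers $G_\delta$ such that*
$$Q_\delta(x,y)=\delta^{-n}\big(C_{G_\delta}(x,y)-J_{\mathcal P}(x,y)\big)$$
*satisfies $|Q_\delta|\le8$. For each positive pair at which all the minimizers defining $V(x,y)$ and $V(y,x)$ are unique,*
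$$Q_\delta(x,y)=V(x,y)+V(y,x)\quad\text{for all sufficiently small }\delta.$$

*Proof.* For a move with source $j$ near the site $s$, use the window
$$\Big\{e:\ H(x)=j,\ \ \max_r e_r/s_r<(1+\delta)\min_r e_r/s_r\Big\}.$$
It contains the event that $e_j/s_j<e_r/s_r<(1+\delta)e_j/s_j$ for all $r\ne j$. So for $\delta\le1$ its probability is at least $\delta^{n-1}$ times a positive constant depending on $s$.

Give both moves of each swap the mass $w\delta^n$. The moves are balanced. Carry them out with disjoint intervals if $\sum m/\Pr[W]\le1$, and otherwise leave $H(x)$ unchanged. For each fixed $x$ they are carried out once $\delta$ is small. Each input moves mass at most $4\delta^n$, so $|Q_\delta|\le8$.

Fix a pair with unique minimizers. For small $\delta$, on a window of $x$ near $s$, the element $H_s(y)$ wins the race for $y$ by a factor bounded away from 1. On every window of $y$, the two fastest times for $y$ are within a factor $1+\delta$. So the windows of $x$ and $y$ are disjoint, and $G_\delta(y)=H(y)=H_s(y)$ on the window near $s$. The same holds with the inputs exchanged. Apply Lemma II.1. ∎

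**Theorem V.2.** *Let $n\ge4$, and let $\nu$ be any probability distribution on generic pairs. There is a sampler $G$ with $\mathbb E_\nu C_G>\mathbb E_\nu J_{\mathcal P}$.*

*Proof.* Suppose there is none. Collision probabilities are symmetric, so we may assume that $\nu$ is invariant under exchanging $x$ and $y$. Fix $i\ne j$, and define
$$\sigma=\operatorname{sign}(\ell_i-\ell_j),\qquad u_r=\big[\ell_r-\max(\ell_i,\ell_j)\big]_+\quad(r\ne i,j).$$
Take a measurable $\phi:\Delta_n\to[-1,1]$ and a positive vector $t=(t_r)_{r\ne i,j}$. Give each $x$ one swap, at the site
$$s_i=x_i,\qquad s_j=x_j,\qquad s_r=x_r\exp(t_r).$$
Its weight is $|\phi(x)|$. It goes from $j$ to $i$ if $\phi(x)\ge0$, and from $i$ to $j$ otherwise.

For almost every $t$, Fubini's theorem shows that the minimizers in Lemma V.1 are $\nu$-almost surely unique. Then $H_s(y)\in\{i,j\}$ exactly when $u<t$ coordinatewise, and $H_x(y)\in\{i,j\}$ exactly when $u=0$. In both cases $\sigma$ determines which of the two wins. Hence
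$$V(x,y)=\phi(x)\,\sigma\,\mathbf 1[u\ne0,\ u<t].$$
Lemma V.1 and dominated convergence give $2\,\mathbb EV=\lim_{\delta\to0}\mathbb EQ_\delta\le0$. Replacing $\phi$ by $-\phi$ gives equality. Taking limits from below in $t$, we obtain
$$\mathbb E\big[\phi(x)\,\sigma\,\mathbf 1[u\ne0,\ u<t]\big]=0\quad\text{for all positive }t.$$
These test functions determine a finite signed measure in $(x,u)$. Therefore
$$\mathbb E\big[\Psi(x,u)\,\sigma\,\mathbf 1[u\ne0]\big]=0\tag{5}$$
for every bounded measurable $\Psi$.

List the elements as $\pi_1,\dots,\pi_n$ in decreasing order of $\ell$. The vector $u$ determines the ordered list of elements that precede both $i$ and $j$. So (5) says that, given $x$ and any nonempty initial segment of $\pi$ avoiding $i$ and $j$, these two are equally likely to come next. This holds for all $i\ne j$. Thus, given $x$ and $\pi_1$, the rest of $\pi$ is uniformly random.

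Put $b=\pi_2$ and $c=\pi_{n-1}$. Since $n\ge4$, these are distinct positions after the first, so $b$ and $c$ are exchangeable given $x$. Exchanging $x$ and $y$ reverses $\pi$, so they are also exchangeable given $y$. It follows that
$$\mathbb E\frac{x_b}{x_b+x_c}=\frac12=\mathbb E\frac{y_b}{y_b+y_c}.$$
But $\ell_b>\ell_c$, so the second fraction is always strictly larger than the first. This is a contradiction. ∎

## VI. Hashing on Three Elements

On three elements, generic pairs already contain an obstruction. For positive $z\in\Delta_3$, let $L_k(z)$ be the set of distributions obtained by multiplying $z_k$ by a number in $(0,1)$ and normalizing. The next lemma is a weighted form of the three-set argument in [2, Theorem IV.1], and uses the counting idea of [3, Proposition 7].

**Lemma VI.1.** *If $x^k\in L_k(z)$ for $k=1,2,3$, then every sampler satisfies*
$$\sum_{i<j}C_G(x^i,x^j)\le\sum_{i<j}J_{\mathcal P}(x^i,x^j).$$

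*Proof.* At most one pair collides unless all three samples agree. They all agree with probability at most $\sum_kx^k_k$. So the left side is at most $1+2\sum_kx^k_k$.

The sampler $H$ attains this bound. If $H(z)=k$, then $H(x^i)=k$ for both $i\ne k$, so some pair always collides. If $H(x^k)=k$, then $H(z)=k$, and all three samples equal $k$. ∎

Let $(x,y)$ be generic, with $\ell_a>\ell_b>\ell_c$. Its *pivot* is the distribution $z\propto\max(x/x_b,\,y/y_b)$ used in the optimality proof of [2]. Explicitly,
$$z_a/z_b=y_a/y_b,\qquad z_c/z_b=x_c/x_b.$$
A pair has order $(a,b,c)$ and pivot $z$ exactly when $x\in L_a(z)$ and $y\in L_c(z)$. Let $\mu_k^z$ be the probability measure on $L_k(z)$ under which the $k$th coordinate has density proportional to $1-t$ on $(0,z_k)$.

**Lemma VI.2.** *For a uniform pair, the joint density of the order $(a,b,c)$ and the pivot $z$, with respect to $dz=dz_1dz_2$, is*
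$$\rho_b(z)=z_1z_2z_3\,f(z_a)f(z_c),\qquad f(t)=\frac{2-t}{(1-t)^2}.$$
*Given the order and the pivot, $x$ and $y$ are independent, with laws $\mu_a^z$ and $\mu_c^z$.*

*Proof.* Fix $a,b,c$. The coordinates $x_a$ and $y_c$ have density $2(1-t)$. The ratios $\xi=x_c/(x_b+x_c)$ and $\zeta=y_a/(y_a+y_b)$ are uniform, and these four variables are independent. The equations
$$\xi=\frac{z_c}{1-z_a},\qquad\zeta=\frac{z_a}{1-z_c}$$
give a bijection from positive $z$ to $(0,1)^2$, with Jacobian $z_b(1-z_a)^{-2}(1-z_c)^{-2}$. The order is $(a,b,c)$ exactly when $x_a<z_a$ and $y_c<z_c$, and then $z$ is the pivot. These two conditions have probabilities $z_a(2-z_a)$ and $z_c(2-z_c)$. ∎

**Theorem VI.3.** *On three elements, $\mathcal P$-MinHash maximizes the average collision probability for some distribution of pairs whose density is positive almost everywhere.*

*Proof.* Draw $z$ uniformly, draw independent $x^k\sim\mu_k^z$, and select a uniformly random ordered pair of distinct members of this triple. Lemma VI.1 gives optimality, and Lemma VI.2 gives the positive density. ∎

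The same triples determine how many pairs must be given up.

**Theorem VI.4.** $\theta_3=12\log\frac43-\frac{47}{18}$.

*Proof.* Let $q$ be the probability, for a uniform pair, that the middle element $b$ is the largest coordinate of the pivot. We show that $\theta_3=1-q$ and then compute $q$.

Fix a sampler. Let $p_b(z)$ be the conditional probability that it fails to beat $J_{\mathcal P}$, given the pivot $z$ and the middle element $b$. By symmetry this is the same for the two orders with that middle. Draw independent $x^k\sim\mu_k^z$. By Lemma VI.1 the sampler fails on at least one of the three pairs, so $\sum_bp_b(z)\ge1$. Its overall failure probability is therefore
$$2\int\sum_b\rho_b(z)p_b(z)\,dz\ \ge\ 2\int\min_b\rho_b(z)\,dz.$$
Since $f$ is increasing, $\rho_b(z)$ is smallest when $z_b$ is largest. So the right side is $q$, and $\theta_3\le1-q$.

For the converse, let $x$ have a unique largest coordinate $i$. For each $r\ne i$, let $j$ be the remaining element, and let $s$ be $x$ with its $r$th coordinate raised to $x_i$. Give $x$ the swap from $i$ to $j$ at $s$, with weight 1.

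For almost every pair, all the relevant minimizers are unique, as are the largest coordinates of $x$, $y$ and the pivot $z$. Take such a pair, with order $(a,b,c)$, and let $k$ be the largest coordinate of $z$. We have $H_x(y)=a$.

- If $r\ne a$, then $H_s(y)=a$ as well, and the swap has value zero.
- If $r=a$, then $i\in\{b,c\}$. Here $H_s(y)=b$ when $x_i/y_a>x_b/y_b$, which is the condition $z_i>z_a$. In that case the value is $1$ if $i=c$ and $-1$ if $i=b$. Otherwise $H_s(y)=a$ and the value is zero.

Since $x\in L_a(z)$, the conditions $i\ne a$ and $z_i>z_a$ hold together exactly when $k\ne a$, and then $i=k$. Thus $V(x,y)=\mathbf 1[k=c]-\mathbf 1[k=b]$. By symmetry $V(y,x)=\mathbf 1[k=a]-\mathbf 1[k=b]$, so
$$V(x,y)+V(y,x)=1-3\cdot\mathbf 1[k=b].$$
By Lemma V.1 and dominated convergence, the fraction of pairs on which $G_\delta$ beats $J_{\mathcal P}$ tends to $1-q$.

To compute $q$, put $\alpha=z_a/z_b$, $\beta=z_c/z_b$ and $S=1+\alpha+\beta$. In the proof of Lemma VI.2 we then have $\xi=\beta/(1+\beta)$ and $z_a(2-z_a)=1-(1+\beta)^2/S^2$, and likewise for $\zeta$ and $z_c$. Summing over the six orders,
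$$\begin{aligned}
q&=6\int_0^1\!\!\int_0^1\Big(\frac1{(1+\alpha)^2}-\frac1{S^2}\Big)\Big(\frac1{(1+\beta)^2}-\frac1{S^2}\Big)\,d\alpha\,d\beta\\
&=6\Big[\frac14-2\Big(\log\frac43-\frac18\Big)+\frac{11}{108}\Big]=\frac{65}{18}-12\log\frac43.\qquad∎
\end{aligned}$$

## VII. Conclusion

We have measured the sacrifice that Pareto optimality of $J_{\mathcal P}$ requires. On three elements, about 15.9% of pairs must go unimproved, and $\mathcal P$-MinHash is the best sampler for some continuous data. On four or more, the losses can be confined to an arbitrarily small fraction of pairs, and $\mathcal P$-MinHash is not the best sampler for any distribution of pairs with a density.

We have not determined the largest possible gain. Our improvements also leave aside data with many zeros or many exactly tied ratios, such as sparse term counts. Some restriction of this kind is necessary, since MinHash is optimal on average for independent random sets [6].

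## References

[1] A. Z. Broder, "On the resemblance and containment of documents," *Compression and Complexity of Sequences*, 1997.

[2] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," *ICDM Workshops*, 2018. arXiv:1809.04052.

[3] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632, version of March 2019.

[4] C. T. Li and V. Anantharam, "Pairwise multi-marginal optimal transport and embedding for earth mover's distance," arXiv:1908.01388, 2019.

[5] M. Daliri, C. Musco, and A. T. Suresh, "Coupling without communication and drafter-invariant speculative decoding," arXiv:2408.07978, 2024.

[6] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan, "Optimality of correlated sampling strategies," *Theory of Computing*, vol. 16, 2020. arXiv:1612.01041.

[7] G. Lorberbom, D. D. Johnson, C. J. Maddison, D. Tarlow, and T. Hazan, "Learning generalized Gumbel-max causal mechanisms," *NeurIPS*, 2021. arXiv:2111.06888.

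[8] H. D. Block and J. Marschak, "Random orderings and stochastic theories of responses," in *Contributions to Probability and Statistics*, Stanford University Press, 1960.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
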